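\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\journal{arXiv.org}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for multipoint secant and interpolation methods with nonmonotone line search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Burdakov and Kamandi (2017) established the global and superlinear convergence of multipoint secant and interpolation methods equipped with the Li-Fukushima line search. We give a short, self-contained proof of their theorem. A telescoping sum and the Cauchy-Schwarz inequality show directly that the path of the iterates has finite length. One Taylor expansion then gives the unit step length, the convergence to a solution and the superlinear rate. Like the original proof, ours uses the fact that the Jacobian approximation fits the data kept in memory. The safeguard against singular matrices can destroy this property, and we show by an example that the theorem is false without it.
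\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intr}

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable. A quasi-Newton method for the system
\begin{equation}\label{system}
F(x)=0
\end{equation}
computes the points
\begin{equation}\label{iter}
x_{k+1}=x_k+\lambda_kp_k,\qquad p_k=-B_k^{-1}F_k,\qquad k=0,1,\ldots,
\end{equation}
where $F_k=F(x_k)$, $\lambda_k\in(0,1]$, and $B_k$ approximates the Jacobian $F_k'=F'(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

Broyden's method \cite{b-65} fits $B_k$ to the last step only. The multipoint secant methods \cite{gs-78,b-83,b-86} fit it to several steps, and the interpolation methods \cite{bf-94,b-97} to several points. In each case $\|F\|$ may increase along $p_k$, so a special line search is needed. For Broyden's method, such searches were designed by Griewank \cite{g-86} and by Li and Fukushima \cite{lf-00}. Burdakov and Kamandi \cite[Theorem~6]{bk-17} carried the convergence theorem of \cite{lf-00} over to the other two classes.

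Their proof is the only one we know. It constructs auxiliary interpolating matrices, estimates their variation, and applies a two-part lemma on recursive inequalities to the relative secant errors. For the remaining four stages it refers to \cite{lf-00}. First, the errors tend to zero in the mean, and a subsequence argument gives convergence to a solution. Second, an iteration with a small error is shown to contract the residual. Third, counting such iterations gives a linear rate, and hence $\sum\|s_k\|<\infty$. Fourth, the other part of the lemma shows that the errors tend to zero, which gives the superlinear rate.

The purpose of this paper is to show that $\sum\|s_k\|<\infty$ can be proved first, in a few lines, before anything is known about the step lengths or the limit of $\|F_k\|$. The first three stages then become unnecessary. So do the auxiliary matrices and the lemma on recursive inequalities. No result of \cite{bk-17} or \cite{lf-00} is assumed.

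Several ingredients are due to others. Lemma~\ref{lem:ls} comes from \cite{lf-00}. Lemma~\ref{lem:err} is a version of the classical Frobenius norm estimate \cite{bdm-73,mt-76}, and it exploits safe linear independence as in \cite{gs-78,bk-17}. The last step of the proof follows the idea of Dennis and Mor\'e \cite{dm-74}. Bounding a path length by a telescoping sum is familiar from descent methods \cite{ama-05}. What we have not seen elsewhere is the way in which inequalities \eqref{err} and \eqref{key} below combine to bound this length.

Two points in the statement of \cite[Theorem~6]{bk-17} have to be made precise, because it is false when read literally. One is that $B_k$ must satisfy the secant or interpolation equations kept in memory. This is treated in \cite{bk-17} as a defining property of the methods and is used in the proof, but it can be lost after a safeguarded update. We state it explicitly and show that it cannot be omitted. The other is that the solution is unique only within a connected component of the level set.

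Sections~\ref{sec:QN} and \ref{sec:LS} describe the updates and the algorithm. Section~\ref{sec:conv} contains the convergence proof. The counterexample, which that proof does not use, is given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Quasi-Newton updates}
\label{sec:QN}

Fix $\sigma\in(0,1)$. Nonzero vectors $d_1,\ldots,d_m$ are called \emph{$\sigma$-safely linearly independent} if
\begin{equation}\label{safe}
\det(D^TD)\ge\sigma^2,\qquad
D=\left[\frac{d_1}{\|d_1\|},\ldots,\frac{d_m}{\|d_m\|}\right].
\end{equation}
A family of $m+1$ points is in \emph{$\sigma$-stable general position} if some $m$ of their pairwise differences are $\sigma$-safely linearly independent.

Once $x_{k+1}$ is known, the methods select the data to be kept, and with them a subspace $V_k$. The following two rules are Algorithms~3 and~4 of \cite{bk-17}.
\begin{description}
\item[Multipoint secant methods.] Let $T_0=\emptyset$. Choose any set $T_{k+1}\subseteq(T_k\setminus\{k-n\})\cup\{k\}$ containing $k$ for which $\{s_i\}_{i\in T_{k+1}}$ are $\sigma$-safely linearly independent. Put
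$$
V_k=\mathrm{span}\{s_i:\ i\in T_{k+1}\setminus\{k\}\}.
$$
\item[Interpolation methods.] Let $I_0=\{0\}$. Choose any set $I_{k+1}\subseteq(I_k\setminus\{k-n\})\cup\{k+1\}$ containing $k$ and $k+1$ for which $\{x_i\}_{i\in I_{k+1}}$ are in $\sigma$-stable general position. Put
$$
V_k=\mathrm{span}\{x_i-x_k:\ i\in I_{k+1}\setminus\{k+1\}\}.
$$
\end{description}
In both cases, let $c_k\ne0$ be the component of $s_k$ orthogonal to $V_k$, and set
\begin{equation}\label{update}
\widehat B_k=B_k+\frac{(y_k-B_ks_k)c_k^T}{\|c_k\|^2},\qquad
B_{k+1}=B_k+\theta_k(\widehat B_k-B_k).
\end{equation}
The usual value of $\theta_k$ is one. Other values serve as a safeguard against a singular $B_{k+1}$. The choice $T_{k+1}=\{k\}$ or $I_{k+1}=\{k,k+1\}$ is called a \emph{restart}. It gives $c_k=s_k$, which is Broyden's update.

The methods rest on the property that $B_k$ fits the retained data, that is,
\begin{equation}\label{fit}
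\begin{array}{lll}
B_ks_i=y_i, & i\in T_{k+1}\setminus\{k\} & \text{(multipoint secant)},\\[2pt]
B_k(x_i-x_k)=F_i-F_k, & i\in I_{k+1}\setminus\{k+1\} & \text{(interpolation)}.
\end{array}
\end{equation}
Since $c_k\perp V_k$ and $c_k^Ts_k=\|c_k\|^2$, the matrix $\widehat B_k$ then satisfies the same equations for all $i$ in $T_{k+1}$ or $I_{k+1}$, respectively.

The analysis in \cite{bk-17} uses \eqref{fit} at every iteration; see equations (5), (10) and (25) there. We need it only for large $k$. By induction, it holds for large $k$ in each of the following cases:
\begin{itemize}
\item $\theta_k=1$ for all large $k$, since old data leave the memory;
\item the $\theta_k$ are arbitrary and each iteration with $\theta_k\ne1$ is followed by a restart. This includes Broyden's method with arbitrary $\theta_k$.
\end{itemize}

The two classes enter our proof only through the following consequence of their definition and \eqref{fit}.
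\begin{description}
\item[(P)] There are $\sigma$-safely linearly independent vectors $d_1,\ldots,d_m$, each of the form $x_i-x_j$ with $k-n+1\le i,j\le k+1$ and $\widehat B_k(x_i-x_j)=F_i-F_j$. The orthogonal projector $P$ onto their span satisfies $Ps_k=s_k$ and $(\widehat B_k-B_k)P=\widehat B_k-B_k$.
\end{description}
For the first class, take the steps $\{s_i\}_{i\in T_{k+1}}$. For the second, take the differences in the definition of stable general position. In either case they span $V_k+\mathrm{span}\{s_k\}$, which contains both $s_k$ and $c_k$.

\section{Quasi-Newton algorithms with Li-Fukushima line search}
\label{sec:LS}

Let $\{\eta_k\}$ be a positive sequence with finite sum $\eta$, and let $\sigma_1>0$. The acceptance test of \cite{lf-00} for a trial step length $\lambda$ is
\begin{equation}\label{test}
\|F(x_k+\lambda p_k)\|+\sigma_1\|\lambda p_k\|^2\le(1+\eta_k)\|F_k\|.
\end{equation}
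When $F_k\ne0$, every small $\lambda>0$ passes it by continuity. Hence the following algorithm, which is Algorithm~2 of \cite{bk-17}, is well defined.

\medskip
\noindent\rule{\textwidth}{1pt}\\
\textbf{Algorithm 1} \ Globalized quasi-Newton method.\\[-6pt]
\rule{\textwidth}{0.5pt}\\
\textbf{Given:} $x_0$, a nonsingular $B_0$, $\sigma_1,\sigma_2>0$, \ $\beta,\sigma,\rho,\bar\theta\in(0,1)$, and $\{\eta_k\}$.\\
\textbf{for} $k=0,1,2,\ldots$ \textbf{do}
\begin{enumerate}
\item Stop if $F_k=0$. Otherwise put $p_k=-B_k^{-1}F_k$.
\item If $\|F(x_k+p_k)\|\le\rho\|F_k\|-\sigma_2\|p_k\|^2$, put $\lambda_k=1$. Otherwise let $\lambda_k$ be the first of $1,\beta,\beta^2,\ldots$ to pass \eqref{test}. Put $x_{k+1}=x_k+\lambda_kp_k$.
\item Obtain $c_k$ by the chosen rule of Section~\ref{sec:QN}.
\item Obtain $B_{k+1}$ from \eqref{update}, with any $\theta_k$ such that $|\theta_k-1|\le\bar\theta$ and $B_{k+1}$ is nonsingular.
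\end{enumerate}
\textbf{end (for)}\\[-6pt]
\rule{\textwidth}{0.5pt}

\section{Convergence analysis}
\label{sec:conv}

If the algorithm stops, it has found a solution. We therefore suppose that $F_k\ne0$, and hence $s_k\ne0$, for all $k$. The assumptions on $F$ are those of \cite{bk-17}.
\begin{description}
\item[A1.] $\Omega=\{x\in\mathbb{R}^n:\ \|F(x)\|\le e^{\eta}\|F_0\|\}$ is a bounded set.
\item[A2.] $\|F'(x)-F'(y)\|\le L\|x-y\|$ for all $x,y$ in the convex hull of $\Omega$.
\item[A3.] The Jacobian is invertible at each point of $\Omega$.
\end{description}
We need one lemma about the line search and one about the update.

\begin{lem}\label{lem:ls}
All iterates lie in $\Omega$, and $\sum_{k=0}^\infty\|s_k\|^2<\infty$.
\end{lem}
\begin{pf}
Put $\sigma_0=\min\{\sigma_1,\sigma_2\}$. Either branch of step~2 gives
$$
\|F_{k+1}\|+\sigma_0\|s_k\|^2\le(1+\eta_k)\|F_k\|.
$$
Thus $\|F_k\|\le e^\eta\|F_0\|$ for all $k$. Summing the same inequality, we get $\sigma_0\sum\|s_k\|^2\le(1+\eta e^\eta)\|F_0\|$.
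\qed\end{pf}

Denote
$$
E_k=B_k-F_k',\qquad
\zeta_k=\frac{\|E_ks_k\|}{\|s_k\|}=\frac{\|E_kp_k\|}{\|p_k\|},\qquad
S_N=\sum_{k<N}\|s_k\|.
$$
The next lemma bounds the errors $\zeta_k$ in terms of the path length $S_N$.

\begin{lem}\label{lem:err}
Let A2 hold, and let (P) hold for all large $k$. Then there is a constant $C$ such that
\begin{equation}\label{err}
\Big(\sum_{k<N}\zeta_k^2\Big)^{1/2}\le C(1+S_N)\qquad\text{for all }N.
\end{equation}
\end{lem}
\begin{pf}
Let (P) hold for $k\ge k_0$, where $k_0\ge n$. Fix such a $k$ and put $\delta_k=\sum_{i=k-n+1}^{k}\|s_i\|$. The points occurring in (P) are within distance $\delta_k$ of $x_k$. So each of the vectors $d=x_i-x_j$ in (P) satisfies
$$
\|(\widehat B_k-F_k')d\|=\Big\|\int_0^1\big(F'(x_j+td)-F_k'\big)d\;\mathrm{d}t\Big\|\le L\delta_k\|d\|.
$$
Let $D$ be the matrix \eqref{safe} of these vectors, and let $D^+$ be its pseudoinverse. The eigenvalues of $D^TD$ have sum $m\le n$ and product at least $\sigma^2$. Each is therefore at least $\sigma^2n^{1-n}$. As $P=DD^+$, we obtain
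$$
\|(\widehat B_k-F_k')P\|_F\le\|(\widehat B_k-F_k')D\|_F\,\|D^+\|\le n^{n/2}L\delta_k/\sigma.
$$
By \eqref{update} and (P),
$$
E_{k+1}=E_k(I-\theta_kP)+\theta_k(\widehat B_k-F_k')P+(F_k'-F_{k+1}').
$$
Hence, with $C_1=(2n^{n/2}/\sigma+\sqrt n)L$,
\begin{equation}\label{drift}
\|E_{k+1}\|_F\le\|E_k(I-\theta_kP)\|_F+C_1\delta_k.
\end{equation}
Put $\kappa=1-\bar\theta^2>0$. Since $P$ is an orthogonal projector and $Ps_k=s_k$,
\begin{equation}\label{pyth}
\|E_k(I-\theta_kP)\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\|E_kP\|_F^2\le\|E_k\|_F^2-\kappa\zeta_k^2.
\end{equation}
Now let $\Phi_k=\big(\|E_k\|_F^2+\kappa\sum_{i<k}\zeta_i^2\big)^{1/2}$. Using \eqref{drift}, the triangle inequality in $\mathbb{R}^2$, and then \eqref{pyth}, we find
$$
\Phi_{k+1}\le\Big(\|E_k(I-\theta_kP)\|_F^2+\kappa\sum_{i\le k}\zeta_i^2\Big)^{1/2}+C_1\delta_k\le\Phi_k+C_1\delta_k.
$$
Thus $\Phi_N\le\Phi_{k_0}+nC_1S_N$ for $N\ge k_0$, which implies \eqref{err}.
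\qed\end{pf}

We can now prove the theorem of Burdakov and Kamandi.

\begin{thm}\label{thm:main}
Assume A1, A2 and A3. Let Algorithm~1 be run with a multipoint secant or interpolation method, with \eqref{fit} holding for all large $k$. Then $\{x_k\}$ converges to a solution $x_*$ of \eqref{system}, $\lambda_k=1$ for all large $k$, and
$$
\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).
$$
\end{thm}
\begin{pf}
The set $\Omega$ is compact, so A3 gives $\mu>0$ with $\|F_k'v\|\ge\mu\|v\|$ for all $k$ and $v$. By the definition of $p_k$,
\begin{equation}\label{newton}
F_k'p_k=-F_k-E_kp_k.
\end{equation}

\emph{The path has finite length.} Multiplying \eqref{newton} by $\lambda_k\in(0,1]$, and using A2 in the second line, we get
\begin{align*}
\mu\|s_k\|&\le\lambda_k\|F_k\|+\zeta_k\|s_k\|,\\
\|F_{k+1}\|&\le(1-\lambda_k)\|F_k\|+\zeta_k\|s_k\|+\tfrac L2\|s_k\|^2.
\end{align*}
When these are added, $\lambda_k$ cancels:
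\begin{equation}\label{key}
\mu\|s_k\|\le\|F_k\|-\|F_{k+1}\|+2\zeta_k\|s_k\|+\tfrac L2\|s_k\|^2.
\end{equation}
By Lemma~\ref{lem:ls}, we can fix $K$ so that $\varepsilon=(\sum_{k\ge K}\|s_k\|^2)^{1/2}$ satisfies $2C\varepsilon\le\mu/2$. Sum \eqref{key} over $K\le k<N$. The Cauchy-Schwarz inequality and \eqref{err} give
$$
\mu(S_N-S_K)\le\|F_K\|+\tfrac\mu2(1+S_N)+\tfrac L2\varepsilon^2.
$$
So $\{S_N\}$ is bounded. Consequently $x_k$ converges to some $x_*\in\Omega$, and $\zeta_k\to0$ by \eqref{err}.

\emph{The limit is a solution and the rate is superlinear.} By \eqref{newton}, we have $(\mu-\zeta_k)\|p_k\|\le\|F_k\|$, so $\|p_k\|=O(\|F_k\|)$. Put $t_k=\min\{1,\lambda_k/\beta\}$. If $\lambda_k<1$, then $t_k$ is the last step length rejected by \eqref{test}. In all cases $\|t_kp_k\|\le\|s_k\|/\beta\to0$. The continuity of $F'$ at $x_*$ and \eqref{newton} therefore give
\begin{equation}\label{taylor}
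\begin{split}
F(x_k+t_kp_k)&=F_k+t_kF_k'p_k+o(\|t_kp_k\|)\\
&=(1-t_k)F_k+o(t_k\|F_k\|).
\end{split}
\end{equation}
Also $\|t_kp_k\|^2=o(t_k\|F_k\|)$. Hence $t_k$ passes \eqref{test} for all large $k$, which forces $\lambda_k=t_k=1$. Now \eqref{taylor} reads $\|F_{k+1}\|=o(\|F_k\|)$. In particular $F(x_*)=0$. Since $F'(x_*)$ is invertible, the ratio $\|F_k\|/\|x_k-x_*\|$ stays between two positive constants, and the stated rate follows.
\qed\end{pf}

\begin{rmk}[Uniqueness]
The point $x_*$ is the only solution in its connected component of $\Omega$. So it is the only solution of \eqref{system} when $\Omega$ is connected. This is a standard fact about the Newton flow $\dot x=-F'(x)^{-1}F(x)$, and we recall the proof. The vector field is continuous near $\Omega$ and Lipschitz on $\Omega$, and $F(x(t))=e^{-t}F(x(0))$ along trajectories. A trajectory starting in the compact set $\Omega$ thus stays there for all $t\ge0$ and depends continuously on $x(0)$. Its speed is $O(e^{-t})$ uniformly in $x(0)$. Hence $x(0)\mapsto\lim_{t\to\infty}x(t)$ maps $\Omega$ continuously to the solution set, which is discrete by A3. This map is constant on each component and fixes every solution, which proves the claim.

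Assumptions A1--A3 give no more than this. They hold for $F(x)=x^2-1$, $x_0=1.1$ and $\eta\le1$, where there are two solutions.
\end{rmk}

\begin{rmk}[Least-change form]\label{rmk:lc}
Let $X=[d_1,\ldots,d_m]$ consist of the safely independent steps or differences selected at iteration $k$, and let $Y$ consist of the corresponding differences of $F$. Under \eqref{fit}, property (P) shows that $\widehat B_k$ is the least-change matrix $B_k+(Y-B_kX)X^+$; cf.\ \cite{s-83}. If $\widehat B_k$ is always computed by this formula, then (P) holds automatically. The proof above then applies to all admissible $\theta_k$ and all admissible index sets, without \eqref{fit}.
\end{rmk}

\section{A counterexample}
\label{sec:ex}

For the rank-one formula \eqref{update}, property \eqref{fit} cannot be dropped from Theorem~\ref{thm:main}. This is so even if the safeguard is used only when it is unavoidable.

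\begin{prop}\label{prop:ex}
For each of the two classes, there are an invertible linear map $F:\mathbb{R}^2\to\mathbb{R}^2$ and a run of Algorithm~1 in which $\theta_k=1$ whenever $\widehat B_k$ is nonsingular, and $x_{k+3}=x_k/8\ne0$ for all $k$. Thus A1--A3 hold, but the convergence is not superlinear.
\end{prop}
\begin{pf}
\emph{The data.} By the intermediate value theorem, the equation
\begin{equation}\label{w}
w(3-w)(1+8w-2w^2)=2(3w-2)(2w+1)
\end{equation}
has a root $w\in(1.45,\,1.5)$. Put
$$
a=\frac{2w}{2w+1},\qquad \tau=\frac{w(3-w)}{3w-2}.
$$
Then $0<\tau<1$, because $w^2>2$. Define numbers $u_k$, $m_k$ and affine functions $\ell_k$, all of period three in $k$, by
$$
\begin{array}{c|c|c|l}
k & u_k & m_k & \ell_k(m)\\ \hline
0 & 1 & 0 & 1+am\\
1 & 2 & 3-w & \tau(1+am)\\
2 & 1+w & 2w+1 & m+\tau(1-m/m_1)
\end{array}
$$
Substitution shows that
\begin{equation}\label{cycle}
u_{k+1}=2u_k-m_k,\qquad \ell_k(m_k)=u_k,
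\end{equation}
where $\ell_1(m_1)=2$ is equivalent to \eqref{w}. Let $M_k$ be the matrix that maps $(m,1)^T$ to $(\ell_k(m),1)^T$ for every $m$. It is nonsingular, since $\ell_k$ has positive slope.

The function $\ell_0-\ell_2$ equals $1-\tau>0$ at $0$, and $(m_1-2)/(am_1)<0$ at $-1/a$. So it has a zero $r\in(-1/a,0)$. Put
$$
g=\frac{am_2+1+ar}{m_2|r|},\qquad
G=\begin{pmatrix}g&a\\a&1\end{pmatrix},\qquad
W=\begin{pmatrix}5&-9\\0&2\end{pmatrix}.
$$
As $g>a/|r|>a^2$, we can write $G=U^TU$ with $U$ invertible. In the inner product defined by $G$,
\begin{equation}\label{orth}
(m_0,1)^T\perp(-1/a,1)^T,\qquad (m_2,1)^T\perp(r,1)^T.
\end{equation}

Take $F(x)=WU^{-1}x$, $\beta=1/2$ and $\bar\theta=\tau$. We check that
$$
x_k=2^{-k}U(u_k,1)^T,\qquad B_k=WM_kU^{-1}
$$
is a run of Algorithm~1. By \eqref{cycle}, $p_k=-2^{-k}U(m_k,1)^T$ and $x_{k+1}=x_k+p_k/2$.

\emph{The line search.} We have $\|F_k\|^2=4^{-k}N_k$ with $N_k=(5u_k-9)^2+4$, so $N_0=20$, $N_1=5$ and $14<N_2<17$. Since $N_{k+1}<4N_k$, the half step strictly reduces the residual. For $k=0,1,2$, the value of $4^k\|F(x_k+p_k)\|^2$ is $25$, $25(w-1)^2$ and $25w^2$, respectively. Each exceeds $N_k$, so the full step strictly increases the residual. The ratios of these residuals to $\|F_k\|$ are periodic, and $\|p_k\|^2/\|F_k\|$ is bounded. Hence step~2 always returns $\lambda_k=1/2$, provided that $\sigma_1$ and $\eta$ are small enough.

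\emph{The updates.} Restart when $k\equiv0,2\pmod3$. When $k\equiv1$, take $T_{k+1}=\{k-1,k\}$ or $I_{k+1}=\{k-1,k,k+1\}$. This is admissible for small $\sigma$, since $m_0\ne m_1$, and the two classes give the same $c_k$. If $U(q,1)^T$ is orthogonal to $c_k$, then \eqref{update} replaces $\ell_k$ by the affine function $\ell$ determined by
$$
\ell(q)=\ell_k(q),\qquad \ell(m_k)=(1-\theta_k)\ell_k(m_k)+\theta_km_k.
$$
\begin{itemize}
\item For $k\equiv0$, \eqref{orth} gives $q=-1/a$, and so $\ell=(1-\theta_k)\ell_0$. Thus $\widehat B_k$ is singular, and $\theta_k=1-\tau$ gives $\ell=\ell_1$.
\item For $k\equiv1$, we have $q=m_0$. The value $\theta_k=1$ gives $\ell=\ell_2$, because $\ell_2(m_0)=\ell_1(m_0)$ and $\ell_2(m_1)=m_1$.
\item For $k\equiv2$, \eqref{orth} gives $q=r$. The value $\theta_k=1$ gives $\ell=\ell_0$, because $\ell_0(r)=\ell_2(r)$ and $\ell_0(m_2)=m_2$.
\end{itemize}
So the update produces $B_{k+1}=WM_{k+1}U^{-1}$ in every case.
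\qed\end{pf}

In this run, \eqref{fit} fails for each $k\equiv1\pmod3$. The preceding update is safeguarded, so $B_ks_{k-1}\ne y_{k-1}$, and yet that step is kept in memory.

\section{Conclusions}
\label{sec:concl}

The convergence theorem of \cite{bk-17} follows from two inequalities. Inequality \eqref{err} bounds the Jacobian errors by the path length. Inequality \eqref{key}, once summed, bounds the path length by the same errors, with a factor that the line search makes arbitrarily small. The path is therefore finite, and the rest of the argument is local. Broyden's method, the multipoint secant methods and the interpolation methods are covered together.

The example shows that the safeguard against singularity needs some care when more than one secant equation is kept. It is enough to restart after a safeguarded update, or to use the least-change form of Remark~\ref{rmk:lc}.

\end{document}
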